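# The generic order of likelihood ratio in binary regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In binary regression over a class of finite VC dimension, the likelihood ratio test statistic (LRTS) is $O_p(\log n)$, and this order is reached at singular points of neural networks. We determine how much of a model can behave in this way. If the class has VC dimension $d$ and takes values in $[\delta,1-\delta]$, then at a dense set of true regressors in its closure the LRTS is $O(d\log(1/\delta)\log\log n)$ for most sample sizes. It can outgrow $\log\log n$ only on a meagre set. This order is exact: there is a compact identifiable model whose LRTS is at least a constant times $d\log(1/\delta)\log\log n$ at every true regressor. If the regressors may approach zero, the order can be $\log n$ everywhere. We also prove that the true regressors at which the LRTS reaches $\kappa\log n$ have Hausdorff dimension at most $D-\kappa$, where $D$ is the covering exponent of the model, and that this bound is attained. No parametrization or smoothness is assumed.

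## 1 Introduction

In a regular model, twice the logarithmic likelihood ratio test statistic (LRTS) has a chi-square limit (Wilks 1938). At a singular point the limit may be different (Drton 2009), or the statistic may diverge. Hartigan (1985) found such divergence for a normal mixture with a superfluous component, where the order is $\log\log n$ (Liu and Shao 2004). Fukumizu (2003) obtained a lower bound of order $\log n$ for multilayer perceptrons with two superfluous hidden units. Fukumizu and Hagiwara (2002) proved that nothing worse happens in binary regression: the LRTS is $O_p(\log n)$ whenever the class has finite VC dimension and the true regressor stays away from 0 and 1. For linear logistic regression in dimension $d\ge3$, Chardon, Pathak and Zhivotovskiy (2026) showed that the worst case over designs and parameters has order $d\log(en/d)$.

These results describe the least favourable true regressor. In the classical examples, divergence takes place on a thin submodel, which suggests that the rest of a model is always well behaved. A general VC class, however, has no distinguished singular locus, and the bound of Fukumizu and Hagiwara has the same order at all of its points. Can the LRTS have order $\log n$ at every point of a model? Can it diverge at every point at all?

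For closed classes with values in $[\delta,1-\delta]$, we show that the first answer is no and the second is yes. The largest order that the LRTS can sustain at all points of such a model is exactly $d\log(1/\delta)\log\log n$. Divergence at Hartigan's rate therefore needs neither unidentifiability nor an exceptional true regressor, whereas faster divergence is always exceptional. We also measure the exceptional set. Each multiple of $\log n$ in the LRTS costs one unit of dimension in the set of true regressors.

Earlier refinements bound the likelihood by the complexity of the model near a given point. Wong and Shen (1995) use local bracketing entropy, and Gassiat and van Handel (2013) derive a $\log\log n$ bound from a condition on that entropy. Giné and Koltchinskii (2006) and Zhivotovskiy and Hanneke (2018) localize the theory of VC classes. These works do not establish that a general VC class has points of small local complexity. The subtraction of a dimension at almost every parameter has an antecedent in Rissanen's (1986) lower bound for parametric coding and its use in model selection (Barron, Rissanen and Yu 1998).

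Our upper bounds have two ingredients. The first is an estimate of the integral of the maximized likelihood (Shtarkov 1987). Cesa-Bianchi and Lugosi (2001) bound this integral by chaining in a supremum metric. We use Hellinger covers at doubly exponential scales. This gives leading coefficient one, at a bounded cost for each of about $\log\log n$ scales. The second ingredient is a descent through the model that finds points with small neighbourhoods at most scales. It is related to the pigeonhole arguments for microsets in fractal geometry (Furstenberg 2008; Fraser et al. 2019).

Section 2 states the results. Section 3 contains the lemmas, and Section 4 proves the theorems.

## 2 Main theorems

Let $(\mathcal X,\mathfrak B,Q)$ be a probability space. Let $\mathcal F$ be a nonempty class of measurable functions $\mathcal X\to(0,1)$ whose subgraphs $\{(x,u):u\le p(x)\}$ have VC dimension at most $d$, where $d\ge1$. For measurability, assume that every member of $\mathcal F$ is the pointwise limit of a sequence from a fixed countable subclass.

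Under a true regressor $p_0$, called the *truth*, the pairs $(X_i,Y_i)$ are i.i.d., $X_i$ has law $Q$, and $Y_i\in\{0,1\}$ has conditional mean $p_0(X_i)$. Put
$$
f_p=\prod_{i=1}^n p(X_i)^{Y_i}(1-p(X_i))^{1-Y_i},\qquad L_n(p)=\log\frac{f_p}{f_{p_0}},\qquad \Lambda_n=\sup_{p\in\mathcal F}L_n(p).
$$
We measure distance by the *squared* Hellinger distance
$$
\rho(p,q)=\int\Big\{(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2\Big\}\,dQ .
$$
The truth ranges over the closure $\bar{\mathcal F}$ of $\mathcal F$ in the metric $\sqrt\rho$. Write $B(p,r)=\{q\in\bar{\mathcal F}:\rho(p,q)\le r\}$.

An *$r$-cover* of a class $\mathcal G$ is a set of measurable functions $q:\mathcal X\to[0,1]$ such that each $p\in\mathcal G$ has $\rho(p,q)\le r$ for one of them. Its least size is $N(\mathcal G,r)$. By Haussler (1995), an $\varepsilon$-separated subset of $\mathcal F$ in $L^1(Q)$ has at most $e(d+1)(2e/\varepsilon)^d$ elements. Since $\rho(p,q)\le2\|p-q\|_1$,
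$$
N(\bar{\mathcal F},r)=N(\mathcal F,r)\le(81/r)^d\qquad(0<r\le1).\tag{1}
$$
In particular, $\bar{\mathcal F}$ is compact.

Throughout, $0<\delta\le1/4$, and $C$ denotes absolute constants. A function is *$\delta$-bounded* if its values lie in $[\delta,1-\delta]$ almost everywhere. It is *bounded* if this holds for some $\delta$. The *upper logarithmic density* of $E\subset\mathbb N$ is
$$
\limsup_{M\to\infty}\frac1{\log M}\sum_{n\in E,\ n\le M}\frac1n .
$$

**Theorem 1.** *Let $\mathcal O$ be an open subset of $\bar{\mathcal F}$ whose members are $\delta$-bounded.*

*(i) For every $\varepsilon\in(0,1)$, the truths with the following property are dense in $\mathcal O$. There is a set $E\subset\mathbb N$ of upper logarithmic density at most $\varepsilon$ such that, almost surely,*
$$
\Lambda_n\le \frac C\varepsilon\,d\log(1/\delta)\log\log n\qquad\text{for all large } n\notin E .
$$
*The same bound holds for $\mathbb E\Lambda_n$.*

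*(ii) For all truths in $\mathcal O$ outside a meagre set,*
$$
\liminf_{n\to\infty}\frac{\mathbb E\Lambda_n}{\log\log n}\le Cd\log(1/\delta).
$$

*Consequently, for every $\mathcal F$, the bounded truths at which $\Lambda_n/\log\log n\to\infty$ in probability form a meagre subset of $\bar{\mathcal F}$.*

If all members of $\mathcal F$ are $\delta$-bounded, we may take $\mathcal O=\bar{\mathcal F}$. The next theorem shows that the order is exact, and that neither the boundedness nor the exceptional sample sizes can be removed.

**Theorem 2.** *Each of the following holds for a suitable $Q$ and a class $\mathcal F=\bar{\mathcal F}$, at every truth $p_0\in\mathcal F$.*

*(i) Given $d\ge2$ and $\delta$, the class is $\delta$-bounded, has VC dimension at most $d$, and*
$$
\mathrm{Prob}\big(\Lambda_n\ge\tfrac1{25}\,d\log(1/\delta)\log\log n\big)\to1 .
$$

*(ii) Given $d\ge2$, the class takes values in $(0,1/2]$, has VC dimension at most $d$, and*
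$$
\mathrm{Prob}\big(\Lambda_n\ge\tfrac1{250}\,d\log n\big)\to1 .
$$

*(iii) The class is $1/4$-bounded, has VC dimension one, and $\mathrm{Prob}(\Lambda_{n_i}\ge c\log n_i)\to1$ for a constant $c>0$ and a fixed sequence $n_i\to\infty$.*

Taking the supremum over designs and $\delta$-bounded classes of VC dimension at most $d$, where $d\ge2$, we obtain
$$
\sup_{Q,\mathcal F}\ \inf_{p_0\in\bar{\mathcal F}}\ \liminf_{n\to\infty}\frac{\mathbb E\Lambda_n}{\log\log n}\ \asymp\ d\log\frac1\delta,
$$
with absolute constants. The models in Theorem 2 are identifiable, and their symmetries carry any truth to any other.

We next turn from category to measure. Let $\mathcal H^s$ be the $s$-dimensional Hausdorff measure on $\bar{\mathcal F}$, with diameters measured by $\rho$. On this scale a smooth parameter has dimension $1/2$, and the location of a jump has dimension $1$. Suppose that
$$
N(\mathcal F,r)\le Ar^{-D}\qquad(0<r\le1).\tag{2}
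$$
By (1), $D=d$ is always allowed. Let $\Sigma_\kappa$ be the set of bounded truths for which $\limsup_n\Lambda_n/\log n\ge\kappa$ with positive probability.

**Theorem 3.** *Assume (2), and let $0\le s\le D$. For $\mathcal H^s$-almost every bounded truth, almost surely,*
$$
\Lambda_n\le(D-s)\log n+O\big((\log\log n)^2\big).
$$
*If $\mathcal F$ is $\delta$-bounded, the remainder is $O(\log\log n)$. In particular,*
$$
\dim_H\Sigma_\kappa\le D-\kappa\qquad(0<\kappa\le D).
$$
*For all $0<\kappa\le D$ there is a VC class satisfying (2) for which $\mathcal H^{D-\kappa}(\Sigma_\kappa)>0$.*

The case $s=0$ applies to every bounded truth in $\bar{\mathcal F}$ and contains the bound of Fukumizu and Hagiwara there. On a submodel of dimension $s$, the coefficient falls almost everywhere to the difference $D-s$. When $D=k/2$ and $s=k_0/2$, this is the difference between the BIC penalties for $k$ and $k_0$ parameters. For a $\delta$-bounded class, the case $s=D$ gives $\Lambda_n=O(\log\log n)$ at $\mathcal H^D$-almost every truth, with no exceptional sample sizes.

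Theorems 1 and 3 both follow from a local bound. For $a\ge d$ and $j\ge1$, put
$$
r_j=j^22^{-j},\qquad U_j(p)=\sup_{0<\eta\le1}\eta^a\,N\big(B(p,r_j),\eta2^{-j}\big).
$$
By (1), $1\le U_j(p)\le(81\cdot2^j)^d$.

**Theorem 4.** *Let $p_0\in\bar{\mathcal F}$ be bounded, and let $a\ge d$. Almost surely, for all large $j$ and all $2^{j-1}<n\le2^j$,*
$$
\Lambda_n\le\log U_j(p_0)+Ca(\log j)^2 .
$$
*If a neighbourhood of $p_0$ in $\bar{\mathcal F}$ is $\delta$-bounded, the last term can be replaced by $Ca\log(1/\delta)\log j$, and the resulting bound also holds for $\mathbb E\Lambda_n$.*

## 3 Preliminary lemmas

For the upper bounds we replace $\mathcal F$ by its countable subclass. This changes neither $\Lambda_n$ nor $\bar{\mathcal F}$. After deleting a null set from $\mathcal X$, we may assume that bounds on the truth and on members of $\mathcal F$ hold everywhere. Note that $\Lambda_n\ge0$ almost surely, because some sequence in $\mathcal F$ converges to $p_0$ almost everywhere.

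We use the elementary relations
$$
\|p-q\|_2^2\le\rho(p,q),\qquad \rho(p,q)\le\frac2\delta\|p-q\|_2^2\quad\text{if $q$ is $\delta$-bounded},\tag{3}
$$
$$
\mathbb E_p\sqrt{f_q/f_p}=(1-\rho(p,q)/2)^n\le e^{-n\rho(p,q)/2}.\tag{4}
$$
We also use Sauer's lemma: a class of VC dimension at most $d$ has at most $(m+1)^d$ traces on $m$ points.

In Lemmas 5–7, $b=\log(1/\delta)>1$, $n\ge\max(81,1/\delta)$, and $\mathcal G$ is a nonempty countable class of $\delta$-bounded functions of VC dimension at most $d$. Truncating a function to $[\delta,1-\delta]$ does not increase its distance from any member of $\mathcal G$. We therefore take all covers of $\mathcal G$ to be $\delta$-bounded.

**Lemma 5.** *Let $q,q'$ be $\delta$-bounded, with $n\rho(q,q')\le4\eta$ and $0<\eta\le1$. For every $\tau>0$,*
$$
\mathrm{Prob}_q(f_q>e^\tau f_{q'})\le e^4\eta^{\tau/(4b)} .
$$

*Proof.* Let $z^2$ be the likelihood ratio of $q$ to $q'$ for one observation, so that $0\le z\le e^{b/2}$. For $\lambda\ge0$, set
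$$
g(z)=z^{2+2\lambda}-1-(1+\lambda)(z^2-1).
$$
Then $g(1)=g'(1)=0$. On $[0,e^{b/2}]$,
$$
g''\le2(1+\lambda)(1+2\lambda)e^{\lambda b}\le2e^{4\lambda b},
$$
so $g(z)\le e^{4\lambda b}(z-1)^2$. Since $\mathbb E_{q'}z^2=1$ and $\mathbb E_{q'}(z-1)^2=\rho(q,q')$,
$$
\mathbb E_qz^{2\lambda}=1+\mathbb E_{q'}g(z)\le1+e^{4\lambda b}\rho(q,q').
$$
By Markov's inequality, the probability is at most $\exp(4\eta e^{4\lambda b}-\lambda\tau)$. Take $\lambda=\log(1/\eta)/(4b)$. $\square$

**Lemma 6.** *Let $\mathcal Q$ be a minimal $n^{-8}$-cover of $\mathcal G$.*

*(i) There is an event $\Omega$, depending only on $X_1,\dots,X_n$ and of probability at least $1-n^{-4d}$, on which*
$$
f_p\le e^{10db}f_q
$$
*for all labels and all $p\in\mathcal G$, $q\in\mathcal Q$ with $\rho(p,q)\le n^{-8}$.*

*(ii) For any truth $p_0:\mathcal X\to(0,1)$ and any $r\ge4n^{-8}$,*
$$
\mathrm{Prob}\big(\exists p\in\mathcal G:\ \rho(p,p_0)>r,\ L_n(p)>0\big)\le n^{-4d}+n^{14d}e^{-nr/8}.
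$$

*Proof.* (i) By (1), $|\mathcal Q|\le n^{9d}$. For a pair $p,q$ as in the statement, let
$$
T_{p,q}=\{p\ge q+n^{-2}\}\cup\{p<q-n^{-2}\}.
$$
By (3), $Q(T_{p,q})\le n^{-4}$. Let $\Omega$ be the event that each of these sets contains fewer than $9d$ observations.

We use double sampling with unequal sizes, as in Komlós, Pach and Woeginger (1992). Draw $n^3$ further covariates. On $\Omega^c$, select a set containing at least $9d$ of the original observations. The new sample misses it with probability at least $1/2$.

Now fix the pooled sample and permute it at random. The trace of $T_{p,q}$ is determined by $q$ and by the trace of the subgraph of $p$ on the points $(X_i,q(X_i)\pm n^{-2})$. There are therefore at most
$$
n^{9d}(2n^3+2n+1)^d\le n^{13d}
$$
traces. A given trace of size at least $9d$ falls within the first $n$ positions with probability at most $n^{-18d}$. Hence $\mathrm{Prob}(\Omega^c)\le2n^{-5d}\le n^{-4d}$.

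An observation in $T_{p,q}$ contributes a factor at most $e^b$ to $f_p/f_q$. Any other observation contributes at most $1+n^{-2}/\delta\le1+1/n$. On $\Omega$, this gives $f_p/f_q\le e^{9db+1}\le e^{10db}$.

(ii) On $\Omega$, the event in question implies that some $q\in\mathcal Q$ satisfies $\rho(q,p_0)\ge r/4$ and $L_n(q)>-10db$. By (4), for each such $q$ this has probability at most $e^{5db-nr/8}\le n^{5d}e^{-nr/8}$. Sum over $\mathcal Q$. $\square$

Define Shtarkov's integral by
$$
S_n(\mathcal G)=\int\sup_{p\in\mathcal G}f_p ,
$$
where $\int$ means summation over the labels and integration with respect to $Q^n$. Under any truth with values in $(0,1)$, it equals $\mathbb E\exp\sup_{p\in\mathcal G}L_n(p)$.

**Lemma 7.** *Let $a\ge d$ and $U=\sup_{0<\eta\le1}\eta^aN(\mathcal G,\eta/n)$. Then*
$$
\log S_n(\mathcal G)\le\log U+Cab\log\log n .
$$

*Proof.* Put $\eta_k=\max(2^{-2^k},n^{-7})$ for $k\ge0$. Let $K$ be the first index with $\eta_K=n^{-7}$. Then $K+1\le C\log\log n$, and $\eta_{k-1}^2\le\eta_k\le\eta_{k-1}$.

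Let $\mathcal Q_k$ be a minimal $\eta_k/n$-cover of $\mathcal G$, so that $|\mathcal Q_k|\le U\eta_k^{-a}$. By minimality, each $q\in\mathcal Q_k$ is within $\eta_k/n$ of a member of $\mathcal G$. For $k\ge1$ it therefore has a parent $q'\in\mathcal Q_{k-1}$ with $n\rho(q,q')\le4\eta_{k-1}$.

Set $\tau=8ab$ and $Z_k=\max_{q\in\mathcal Q_k}f_q$. Pointwise,
$$
Z_k\le e^\tau Z_{k-1}+\sum_{q\in\mathcal Q_k}f_q\,\mathbf 1\{f_q>e^\tau f_{q'}\}.
$$
By Lemma 5, each summand has integral at most $e^4\eta_{k-1}^{2a}\le e^4\eta_k^a$. Thus
$$
\int Z_k\le e^\tau\int Z_{k-1}+e^4U,\qquad\int Z_0\le2^aU .
$$
It follows that $\int Z_K\le(K+1)e^{(K+1)\tau}U$. Apply Lemma 6(i) with $\mathcal Q=\mathcal Q_K$. The contribution of $\Omega$ to $S_n(\mathcal G)$ is at most $e^{10db}\int Z_K$.

To bound the remaining contribution, fix the covariates and group the functions $p$ according to the vector $(\lfloor np(X_i)\rfloor)_{i\le n}$. Sauer's lemma gives at most $(n^2+1)^d$ groups. Within a group, $p(X_i)$ and $1-p(X_i)$ have upper bounds whose sum is $1+1/n$. The sum of $\sup_p f_p$ over the labels is therefore at most $e(n^2+1)^d$. So $\Omega^c$ contributes at most $e(n^2+1)^dn^{-4d}\le1\le U$. Adding the two contributions proves the lemma. $\square$

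The next lemma uses only the covering bound (1).

**Lemma 8.** *Let $0<\varepsilon<1$ and $a=6d/\varepsilon$. The points $p_0$ with the following property are dense in $\bar{\mathcal F}$. For all $i\in\mathbb N$ outside a set of upper natural density at most $\varepsilon$,*
$$
N\big(B(p_0,2^{-i-6}),\,2^{2-i-m}\big)\le2^{am}\qquad\text{for every integer }m\ge10.\tag{5}
$$

*Proof.* For each $i\ge1$, choose a $2^{-i}$-cover of $\bar{\mathcal F}$ lying in $\bar{\mathcal F}$ and having at most $N(\mathcal F,2^{-i-2})$ points. Let $\mu_i$ be the uniform distribution on it, and set $\mu=\sum_i2^{-i}\mu_i$. Define
$$
V(p,i)=-\log_2\mu\big(B(p,2^{-i})\big).
$$
This is nondecreasing in $i$. By (1),
$$
0\le V(p,i)\le3di\qquad(p\in\bar{\mathcal F},\ i\ge9).\tag{6}
$$

Start from any point of $\bar{\mathcal F}$ and any index $i_0\ge9$. From a state $(p,i)$, proceed as follows.

- If some $q\in B(p,2^{-i})$ and some integer $m\ge10$ satisfy $V(q,i+m)\ge V(p,i)+am$, move to $(q,i+m)$. Call this a jump of length $m$.
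- Otherwise call $i$ *good* and move to $(p,i+1)$.

A jump from index $i$ moves the point by at most $2^{-i/2}$ in the metric $\sqrt\rho$. Successive jumps start at least 10 indices apart. The points therefore converge to some $p_0\in\bar{\mathcal F}$. By taking $i_0$ large, we can make $p_0$ as close to the starting point as we wish.

We count the indices that are not good. Given $I\ge i_0$, run the procedure until its index $I'$ first exceeds $I$. Let $T$ be the total length of the jumps made. Then $I'\le I+1+T$. Since $V$ never decreases along the procedure, (6) gives
$$
aT\le3dI'\le3d(I+1+T).
$$
Hence $T\le\varepsilon(I+1)$. At most $T$ indices in $[i_0,I]$ fail to be good, which proves the density assertion.

Finally, let $i$ be good, with state $(p,i)$. All later jumps start at index $i+1$ or beyond, so
$$
\sqrt{\rho(p,p_0)}\le\frac{2^{-(i+1)/2}}{1-2^{-5}}<\frac34\,2^{-i/2}.
$$
Let $q\in B(p_0,2^{-i-6})$ and $m\ge10$. Since $\frac34+\frac18+\frac1{32}<1$, we have $B(q,2^{-i-m})\subset B(p,2^{-i})$. Because $i$ is good,
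$$
\mu\big(B(q,2^{-i-m})\big)>2^{-am}\mu\big(B(p,2^{-i})\big).
$$
If the mutual distances $\rho$ between such points $q$ exceed $2^{2-i-m}$, these small balls are disjoint. There are thus at most $2^{am}$ such points. A maximal family of them is a cover, and (5) follows. $\square$

**Lemma 9.** *Suppose that $p_0=1/4$ on $K$ disjoint sets, each of $Q$-measure $w>0$. Fix $\eta\in(0,1)$, and put $m=(1-\eta)\log_4K$ and $n=\lceil m/w\rceil$. With probability tending to one as $K\to\infty$, uniformly in $w$, one of the sets contains at least $(1-\eta)m$ observations and no observation with label 0.*

*Proof.* The number of observations in each set is binomial with mean in $[m,m+1]$. It lies in $[(1-\eta)m,(1+\eta)m]$ with probability $1-o(1)$. By Markov's inequality, with probability tending to one this holds for at least $K/2$ sets. Given the covariates, each of these sets has only labels 1 with probability at least $4^{-(1+\eta)m}=K^{-1+\eta^2}$, independently of the others. $\square$

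## 4 Proofs of the main theorems

The argument has four parts. We begin with the local bound.

**I). Proof of Theorem 4.** Let $p_0$ be $\delta$-bounded. We use the familiar device of mixing with the truth (see van de Geer 2000). For $0<\gamma\le1/2$, put $p_\gamma=(1-\gamma)p+\gamma p_0$. The functions $p_\gamma$, $p\in\mathcal F$, are $\gamma\delta$-bounded and form a class of VC dimension at most $d$. Concavity of the logarithm and joint convexity of $\rho$ give
$$
L_n(p_\gamma)\ge(1-\gamma)L_n(p),\qquad\rho(p_\gamma,q_\gamma)\le\rho(p,q).\tag{7}
$$

Let $\mathcal G_j=\mathcal F\cap B(p_0,r_j)$, which is nonempty, and let $2^{j-1}<n\le2^j$. If $p\in\mathcal F\setminus\mathcal G_j$, then $\rho(p_{1/2},p_0)>\delta r_j/8$ by (3). Apply Lemma 6(ii) to the class $\{p_{1/2}:p\in\mathcal F\}$. By (7), for large $j$,
$$
\mathrm{Prob}\Big(\sup_{p\in\mathcal F\setminus\mathcal G_j}L_n(p)>0\Big)\le n^{-4d}+n^{14d}e^{-\delta j^2/128}\le2n^{-4}.\tag{8}
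$$
Almost surely, this event occurs for only finitely many $n$.

For any countable class $\mathcal G$, the process $\sup_{p\in\mathcal G}e^{L_n(p)}$ is a supremum of nonnegative martingales. It is a submartingale with mean $S_n(\mathcal G)$. By Doob's inequality,
$$
\mathrm{Prob}\Big(\max_{n\le2^j}\sup_{p\in\mathcal G}L_n(p)>\log S_{2^j}(\mathcal G)+t\Big)\le e^{-t}.\tag{9}
$$

Suppose first that a neighbourhood of $p_0$ is $\delta$-bounded. For large $j$, Lemma 7 applies to $\mathcal G_j$ and gives
$$
\log S_{2^j}(\mathcal G_j)\le\log U_j(p_0)+Ca\log(1/\delta)\log j .
$$
The almost sure bound follows from (8), from (9) with $t=2\log j$, and from the Borel–Cantelli lemma. For the expectation, integrate (9), and use $\Lambda_n\le n\log(1/\delta)$ on the event in (8). This gives $\mathbb E\Lambda_n\le\log S_{2^j}(\mathcal G_j)+2$ for large $j$.

In the general case, apply Lemma 7 and (9) to $\{p_{1/j}:p\in\mathcal G_j\}$, which is $\delta/j$-bounded. By (7) and (8), almost surely for large $j$,
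$$
\Lambda_n\le(1-1/j)^{-1}\big\{\log U_j(p_0)+Ca\log(j/\delta)\log j\big\}.
$$
Since $\log U_j(p_0)\le Cdj$, the assertion follows. $\square$

**II). Proof of Theorem 1.** Let $a=6d/\varepsilon$, and take $p_0\in\mathcal O$ as in Lemma 8. Put
$$
i(j)=j-6-\lceil2\log_2j\rceil,
$$
so that $r_j\le2^{-i(j)-6}$. Suppose that $j\ge2$ and that (5) holds at $i=i(j)$. Given $0<\eta\le1$, choose
$$
m=8+\lceil2\log_2j\rceil+\lceil\log_2(1/\eta)\rceil\ge10 .
$$
Then $2^{2-i-m}\le\eta2^{-j}$ and $2^m\le2^{10}j^2/\eta$. Consequently,
$$
U_j(p_0)\le(2^{10}j^2)^a .
$$
Theorem 4 now gives both bounds in (i) for $2^{j-1}<n\le2^j$, for all large $j$ of this kind.

For $j\ge3$ the increments of $i(j)$ are 0 or 1, and only $O(\log J)$ of the first $J$ increments are 0. The excluded values of $j$ therefore have upper natural density at most $\varepsilon$. The sum of $1/n$ over a dyadic block tends to $\log2$, so the excluded values of $n$ have upper logarithmic density at most $\varepsilon$. This proves (i).

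For (ii), observe that $p\mapsto\mathbb E_p\Lambda_n$ is continuous on $\mathcal O$. Indeed, it equals
$$
\mathbb E_p\sup_{q\in\mathcal F}\log f_q-n\int\{p\log p+(1-p)\log(1-p)\}\,dQ .
$$
The supremum is a fixed random variable with values in $[-n\log(1/\delta),0]$, and the law of the sample is continuous in $p$ in total variation.

By (i) with $\varepsilon=1/2$, for a suitable $C$ and every $M\ge3$ the open set
$$
\{p\in\mathcal O:\ \mathbb E_p\Lambda_n<Cd\log(1/\delta)\log\log n\ \text{ for some }n\ge M\}
$$
is dense in $\mathcal O$. The bound in (ii) holds on the intersection of these sets, whose complement in $\mathcal O$ is meagre.

For the last assertion, consider the $1/k$-bounded members of $\bar{\mathcal F}$, for $k=4,5,\dots$. They form a closed set. Its boundary is nowhere dense, and (ii) applies to its interior. Since $\Lambda_n\ge0$, divergence of $\Lambda_n/\log\log n$ in probability implies divergence of its mean. Taking the union over $k$ completes the proof. $\square$

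**III). Proof of Theorem 3.** Take $a=\max(d,D+1)$, and let $\mathcal Q_i$ be a minimal $2^{-i}$-cover of $\bar{\mathcal F}$. Let $\nu_j$ be the sum, over $m\ge0$, of $2^{-am}$ times the counting measure on $\mathcal Q_{j+m}$. By (2), its total mass is at most $2A2^{Dj}$.

Given $0<\eta\le1$, choose $m\ge0$ with $2^{-m}\le\eta<2^{1-m}$. The points $q\in\mathcal Q_{j+m}$ with $\rho(q,p)\le4r_j$ form an $\eta2^{-j}$-cover of $B(p,r_j)$. Hence
$$
U_j(p)\le2^a\nu_j\{q:\rho(q,p)\le4r_j\}.\tag{10}
$$

Let $\mathcal E_j=\{p\in\bar{\mathcal F}:U_j(p)>2^{(D-s)j}j^{2s+2}\}$. If the mutual distances between points of $\mathcal E_j$ exceed $16r_j$, the corresponding sets in (10) are disjoint. Thus $\mathcal E_j$ is covered by at most
$$
2^{a+1}A\,2^{sj}j^{-2s-2}
$$
balls of radius $16r_j$, each of $\rho$-diameter at most $64r_j$. Since
$$
\sum_j2^{sj}j^{-2s-2}(64r_j)^s=64^s\sum_jj^{-2}<\infty,
$$
the set $\limsup_j\mathcal E_j$ is $\mathcal H^s$-null. At every bounded truth outside it, Theorem 4 gives the stated bounds. Letting $s$ decrease to $D-\kappa$ gives the bound on $\dim_H\Sigma_\kappa$.

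For sharpness, let $s=D-\kappa$ and choose an integer $k\ge D$. Let $Q$ be uniform on $2k$ disjoint copies of $[0,1]$. A member of $\mathcal F$ is specified by a separate choice on each copy.

- On each of the first $k$ copies it equals $\frac14+\frac14\mathbf 1_{[0,\theta]}$. Here $\theta$ ranges over a countable dense subset of a self-similar Cantor set $\Gamma$ of dimension $s/k$. If $s=0$, take $\Gamma$ to be a point.
- In each of the other copies, fix pairwise disjoint sets, with $K_i=\lceil2^{i\kappa/k}\rceil$ sets of Lebesgue measure $2^{-i-1}i^{-2}$ at each level $i\ge1$. The function equals $1/4$ except on at most one of these sets. On a chosen set of level $i$ it equals $1-2^{-i}$.

The VC dimension is at most $2k$. The two kinds of factor have covering numbers $O(r^{-s/k})$ and $O(r^{-\kappa/k})$, so (2) holds.

Consider the truths that equal $1/4$ on the last $k$ copies. They are indexed by $\Gamma^k$, and $\rho$ is a constant multiple of the $\ell^1$ distance between indices. They therefore have positive $\mathcal H^s$-measure.

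Fix $\eta\in(0,1)$, and apply Lemma 9 to the sets of level $i$ in each of the last $k$ copies. Its sample size $n_i$ satisfies $\log n_i\sim i\log2$. Choose the sets supplied by the lemma, and approximate the truth on the first $k$ copies. With probability tending to one,
$$
\Lambda_{n_i}\ge k(1-\eta)^2(\log_4K_i)\log\{4(1-2^{-i})\}=\{(1-\eta)^2\kappa+o(1)\}\log n_i .
$$
Hence $\limsup_n\Lambda_n/\log n\ge(1-\eta)^2\kappa$ almost surely. Since $\eta$ is arbitrary, all these truths belong to $\Sigma_\kappa$. $\square$

**IV). Proof of Theorem 2.** In all three examples, $\mathcal X$ consists of the non-root nodes of finitely many locally finite rooted trees without leaves. Each node of level $i$ has mass $w_i>0$. A regressor is obtained by choosing one infinite branch in each tree. It equals $1/2$ on the chosen branches and $\delta_i$ on the other nodes of level $i$, where $0<\delta_i\le1/4$.

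As is well known, the branches of a tree cannot shatter two nodes. No branch contains two incomparable nodes, and no branch contains a node without its ancestors. The VC dimension of the class is therefore at most the number of trees. The class is compact, being a continuous image of the product of the spaces of branches. The branches that are eventually leftmost supply the required countable subclass.

*The trees for (i) and (ii).* For $t\in\{0,1\}$, call level $i$ *idle for type $t$* if
$$
\lfloor\log_{1.1}i\rfloor\equiv2t\pmod4,
$$
and *active* otherwise. In a tree of type $t$, a node of level $i-1$ has 32 children if level $i$ is active, and one child if it is idle. Take $\lfloor d/2\rfloor$ trees of each type.

Summing a geometric series shows that the number of idle levels up to $i$ is at least
$$
\frac{i}{1+1.1+1.1^2+1.1^3}-O(\log i),
$$
which exceeds $0.21i$ for large $i$. Level $i$ of a tree then has at most $2^{3.95i}$ nodes. We may therefore put $w_i=c\,16^{-i}$, with $c$ chosen to make the total mass one.

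Let $j$ be the largest integer such that $nw_j\ge1/\log n$. Then $j\sim\log n/\log16$. The part of any branch beyond level $j$ has mass less than $2/(n\log n)$.

On $[j,1.1j]$, the quantity $\lfloor\log_{1.1}i\rfloor$ takes at most two consecutive values. One of the two types is therefore active throughout this range. Fix a tree of that type. Let $\omega_0$ be its true branch, and let $u$ be the node of $\omega_0$ at level $j$.

We shall choose another branch $\omega$ through $u$, using only the observations with label 1. Given these observations, the covariates with label 0 are independent and have density at most 2 with respect to $Q$. With probability $1-O(1/\log n)$, then, beyond level $j$ there is no observation on $\omega_0$ and no observation with label 0 on $\omega$. On this event, replacing $\omega_0$ by $\omega$ increases the log likelihood by
$$
\log\frac1{2\delta_i}\quad\text{for each observation at a level-$i$ node of }\omega\setminus\omega_0,\tag{11}
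$$
and no other term changes. These gains add over the $\lfloor d/2\rfloor\ge d/3$ trees of the active type.

*Proof of (i).* Take $\delta_i=\delta$. Put $s_k=6^k\lceil\sqrt j\,\rceil$, and let $K$ be the largest index with $s_K\le j/10$. Then
$$
K\sim\frac{\log\log n}{2\log6}.
$$

Let $k<K$, and let $v\notin\omega_0$ be a descendant of $u$ at level $j+s_k$. The descendants of $v$ at level $j+s_{k+1}$ have total mass
$$
32^{5s_k}16^{-6s_k}w_j=2^{s_k}w_j .
$$
The probability that none of them carries an observation with label 1 is at most $\exp(-\delta2^{s_k}/\log n)$. The probability that this happens for any $k$ and $v$ is at most
$$
\sum_{k<K}32^{s_k}\exp(-\delta2^{s_k}/\log n),
$$
which tends to zero because $s_0\ge\sqrt j$.

Start at a descendant of $u$ at level $j+s_0$ that is not on $\omega_0$. With probability tending to one, we can pass successively to descendants at levels $j+s_1,\dots,j+s_K$, each carrying a label 1. Continue along the leftmost branch to obtain $\omega$.

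By (11), and since $\log(1/(2\delta))\ge\frac12\log(1/\delta)$, with probability tending to one,
$$
\Lambda_n\ge\frac d3\cdot\frac{\log(1/\delta)}2\cdot K .
$$
As $12\log6<25$, this proves (i).

*Proof of (ii).* Take $\delta_i=2^{-2-i/20}$, and put $s=\lfloor j/10\rfloor$. Let $v\notin\omega_0$ be a child of $u$. Its descendants at level $j+s$ have mass $2^{s-5}w_j$. The number of observations there with label 1 is binomial, with mean at least
$$
2^{s-7-(j+s)/20}/\log n\longrightarrow\infty .
$$
With probability tending to one, we can choose $\omega$ through such an observation. By (11),
$$
\Lambda_n\ge\frac d3\cdot\frac{j+s}{20}\log2=\Big(\frac{1.1}{240}+o(1)\Big)d\log n .
$$
This proves (ii).

*Proof of (iii).* Take a single tree in which each node of level $i-1$ has $K_i=2^{4^i}$ children. Level $i$ has at most $K_i^{4/3}$ nodes, so we may put $w_i=cK_i^{-2}$. Let $\delta_i=1/4$.

Apply Lemma 9, with $\eta=1/2$, to the $K_i-1$ siblings of the true node of level $i$. Its sample size satisfies $n_i\asymp K_i^2\log K_i$, and $m\asymp\log n_i$. With probability tending to one, some sibling carries at least $m/2$ observations, all with label 1. Replace the true branch by the leftmost branch through that sibling.

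Beyond level $i$, the true branch and the leftmost branches through all the siblings have total mass $O(K_i^{-7})=o(1/n_i)$. With probability tending to one, they carry no observations there.

The gain at the chosen sibling is at least $(m/2)\log2$. The true node carries $m/2+o_p(m)$ observations of each label, so the loss there is $(m/2)\log(4/3)+o_p(m)$. Thus
$$
\Lambda_{n_i}\ge\frac m2\log\frac32+o_p(m),
$$
which proves (iii). $\square$

## References

- Barron, A., J. Rissanen, and B. Yu (1998). The minimum description length principle in coding and modeling. *IEEE Transactions on Information Theory* 44, 2743–2760.
- Cesa-Bianchi, N. and G. Lugosi (2001). Worst-case bounds for the logarithmic loss of predictors. *Machine Learning* 43, 247–264.
- Chardon, H., R. Pathak, and N. Zhivotovskiy (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.
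- Drton, M. (2009). Likelihood ratio tests and singularities. *Annals of Statistics* 37, 979–1012.
- Fraser, J. M., D. C. Howroyd, A. Käenmäki, and H. Yu (2019). On the Hausdorff dimension of microsets. *Proceedings of the American Mathematical Society* 147, 4921–4936.
- Fukumizu, K. (2003). Likelihood ratio of unidentifiable models and multilayer neural networks. *Annals of Statistics* 31, 833–851.
- Fukumizu, K. and K. Hagiwara (2002). A general upper bound of likelihood ratio in binary regression. Research Memorandum 858, Institute of Statistical Mathematics.
- Furstenberg, H. (2008). Ergodic fractal measures and dimension conservation. *Ergodic Theory and Dynamical Systems* 28, 405–422.
- Gassiat, E. and R. van Handel (2013). Consistent order estimation and minimal penalties. *IEEE Transactions on Information Theory* 59, 1115–1128.
- Giné, E. and V. Koltchinskii (2006). Concentration inequalities and asymptotic results for ratio type empirical processes. *Annals of Probability* 34, 1143–1216.
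- Hartigan, J. A. (1985). A failure of likelihood asymptotics for normal mixtures. In *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, pp. 807–810.
- Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A* 69, 217–232.
- Komlós, J., J. Pach, and G. Woeginger (1992). Almost tight bounds for $\varepsilon$-nets. *Discrete and Computational Geometry* 7, 163–173.
- Liu, X. and Y. Shao (2004). Asymptotics for the likelihood ratio test in a two-component normal mixture model. *Journal of Statistical Planning and Inference* 123, 61–81.
- Rissanen, J. (1986). Stochastic complexity and modeling. *Annals of Statistics* 14, 1080–1100.
- Shtarkov, Yu. M. (1987). Universal sequential coding of single messages. *Problems of Information Transmission* 23, 175–186.
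- van de Geer, S. (2000). *Empirical Processes in M-Estimation*. Cambridge University Press.
- Wilks, S. S. (1938). The large-sample distribution of the likelihood ratio for testing composite hypotheses. *Annals of Mathematical Statistics* 9, 60–62.
- Wong, W. H. and X. Shen (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics* 23, 339–362.
- Zhivotovskiy, N. and S. Hanneke (2018). Localization of VC classes: beyond local Rademacher complexities. *Theoretical Computer Science* 742, 27–49.
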